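# Exact minimax risks for Sobolev and analytic densities under pointwise constraints on the derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained in estimating a density at a point when its derivatives at that point satisfy known constraints. For Sobolev densities of order $s$ and arbitrary linear constraints on derivatives of order below $s-1/2$, the local asymptotic minimax mean squared error, taken over all estimators, is multiplied by an explicit product of ratios of sines. An inflection point, for example, gives the factor $3/4$ if $s=3$, while a mode gives no gain. For locally analytic, locally positive densities we allow an arbitrary set of derivatives, finite or infinite, to be known. We obtain the exact local asymptotic minimax risk and an asymptotically normal estimator that attains it.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density $f$, and fix a real point $x$. We wish to estimate $f(x)$, and we are told that

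$$A\big(f'(x)-a_1,\dots,f^{(r)}(x)-a_r\big)^\top=0 \tag{1}$$

for a given matrix $A$ and given numbers $a_j$. Müller and Wefelmeyer (2014) study this problem for bounded densities with $r$ continuous derivatives at $x$. They subtract a linear combination of estimated derivatives from a kernel estimator. Their main theorem gives a normal limit at the rate $n^{-r/(2r+1)}$, from which they derive the best weights for given kernels. It leaves open what the constraint is worth when all estimators may compete.

We answer this question. Call $j$ a *leading order* if some vector in the row space of $A$ has its last nonzero entry in position $j$, and let $J$ be the set of leading orders. Under the assumptions of Müller and Wefelmeyer, Proposition 1 gives an asymptotically normal estimator for every $A$, with asymptotic mean zero and arbitrarily small asymptotic variance. This works even for $A=0$. The value of a constraint must therefore be measured by a maximal risk.

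Our main result, Theorem 1, does this for Sobolev densities of order $s>r+1/2$ with $f(x)>0$. The constraint (1) multiplies the local asymptotic minimax mean squared error by exactly

$$\kappa=\prod_{j\in J,\ j\text{ even}}\frac{\sin^2\big(\pi j/(2s)\big)}{\sin^2\big(\pi(j+1)/(2s)\big)}. \tag{2}$$

Nonlinear estimators are included. We have no closed form for the minimax constant itself, but we do not need one. The constrained and the unconstrained problem reduce to the same Gaussian experiment, with the estimand multiplied by $\kappa^{1/2}$. We also give an explicit, asymptotically normal linear estimator whose maximal risk is asymptotically at most $1.25$ times the minimax risk.

Theorem 2 treats densities that are analytic and bounded in the disc of radius $\rho$ around $x$, are bounded away from zero on its real diameter, and have some mass elsewhere. Here $f^{(j)}(x)$ is known for $j$ in an arbitrary set $J$. We obtain the exact local asymptotic minimax risk for every $J$. Let $\Lambda$ be the set of positive even integers outside $J$. If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$ and $\Lambda$ has natural density $d$, the risk is asymptotically

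$$\frac{f(x)}{2\rho n}\,(\pi d)^{-2d}\prod_{\lambda\in\Lambda,\ \lambda\le\log n}\Big(1+\frac1\lambda\Big)^2,$$

with $0^0=1$. If the series converges, the risk is a semiparametric variance bound divided by $n$.

We briefly describe related work. The theory of Ibragimov and Khas'minskii (1984), Donoho and Liu (1991) and Donoho (1994) for convex classes expresses the linear minimax risk through a modulus of continuity. It determines the unrestricted minimax risk only up to a factor $1.25$, and so does not give the exact ratio (2). For recent pointwise lower bounds see Takatsu and Kuchibhotla (2024). Without constraints, the kernel in Theorem 1 is the extremal function of Taikov (1968), which Butucea (2001) uses in density estimation. Our rescaling is that of Donoho and Low (1992). Trigonometric products also occur in sharp inequalities on the half-line; see Lunev and Oridoroga (2009).

Exact risks of order $(\log n)/n$ for densities analytic in a strip, without constraints, are due to Golubev and Levit (1996); see also Belitser (1998). The quantity that governs Theorem 2 is a penalised Christoffel function. Christoffel functions control the variance of local polynomial density estimators in Bertin and Klutchnikoff (2026), and penalised extremal problems of this type arise in analytic continuation (Grabovsky and Hovsepyan, 2019). To evaluate ours we use Müntz–Legendre polynomials (Borwein and Erdélyi, 1995) and the idea of a constrained equilibrium measure (Rakhmanov, 1996). We have not found the factor (2), or the exact risks of Theorem 2, in the literature.

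Section 2 states the results, and Section 3 proves them.

## 2 Results

Let $r\ge1$. By Gaussian elimination, (1) is equivalent to

$$f^{(j)}(x)=\beta_j+\sum_{1\le k<j,\ k\notin J}\alpha_{jk}f^{(k)}(x),\qquad j\in J, \tag{3}$$

with known coefficients. Fix an integer $q\ge r$; in Theorem 1 we also require $q\ge s$. For $k=1,\dots,r$ choose a bounded function $P_k$ with support in $[-1,1]$ and $\int t^lP_k(t)\,dt=k!\,\mathbf 1(l=k)$ for $l=0,\dots,q$. For a bandwidth $b$ set

$$\tilde f^{(k)}(x)=\frac1{nb^{k+1}}\sum_{i=1}^nP_k\Big(\frac{X_i-x}b\Big).$$

Let $\check f^{(j)}(x)$ be the right side of (3) with these estimators inserted. For a kernel $K$ and weights $\gamma=(\gamma_j)_{j\in J}$ define

$$\hat f_{K,\gamma}(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{X_i-x}b\Big)-\sum_{j\in J}\gamma_jb^j\check f^{(j)}(x). \tag{4}$$

Throughout, $\Lambda$ is the set of positive even integers not in $J$. For finite $S\subset\Lambda$ put

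$$\Pi_S=\prod_{\lambda\in S}\Big(1+\frac1\lambda\Big)^2,\qquad B_S(z)=\prod_{\lambda\in S}\frac{\lambda-z}{\lambda+z+1},$$

$$\ell_S(t)=\Pi_S^{1/2}-\sum_{\lambda\in S}\frac{2\lambda+1}{\lambda B_{S\setminus\{\lambda\}}(\lambda)}\,t^\lambda .$$

Write $\Pi(y)$ for $\Pi_S$ with $S=\Lambda\cap[1,y]$. The function $\ell_S$ is a Müntz–Legendre polynomial, and the following lemma is classical.

**Lemma 1.** *For $z\ge0$ we have $\int_0^1t^z\ell_S(t)\,dt=B_S(z)/(z+1)$. Moreover, $\int_0^1\ell_S^2=1$.*

**Proposition 1.** *Let $f$ be bounded and $r$ times continuously differentiable at $x$, and let (1) hold. Take $S=\Lambda\cap[1,r]$, $K=\frac12\Pi_S^{1/2}\ell_S\mathbf 1_{[-1,1]}$, $\gamma_j=\int t^jK/j!$ and $b=cn^{-1/(2r+1)}$ with $c>0$. Then*

$$n^{r/(2r+1)}\big(\hat f_{K,\gamma}(x)-f(x)\big)\Rightarrow N\big(0,\,f(x)\Pi(r)/(2c)\big).$$

*Among kernels on $[-1,1]$ with $\int K=1$ and $\int t^jK=0$ for $j\in\{1,\dots,r\}\setminus J$, this $K$ minimises $\int K^2$.*

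Since $c$ is arbitrary, the limit variance can be made as small as we please. This is an instance of the superefficiency described by Brown, Low and Zhao (1997).

**Remark 1.** (Constraints that mix orders.) The correction of Müller and Wefelmeyer (2014) is $c^\top A\operatorname{diag}(b,\dots,b^r)(\hat f^{(\cdot)}(x)-a)$, where $\hat f^{(\cdot)}$ is a vector of estimated derivatives. It estimates zero if each row of $A$ involves a single derivative, but not in general. Take $r=2$, $A=(1,-1)$, $a=0$, $c=1$ and $f'(x)=f''(x)=1$. The correction is then $b(1+o_p(1))$, which destroys the rate $b^2$. So their theorem needs a restriction on $A$. The estimator (4) does not. □

We turn to maximal risks. For a class $\mathcal F$ of densities set

$$R_n(\mathcal F)=\inf_T\sup_{f\in\mathcal F}E_f\big(T-f(x)\big)^2,$$

where the infimum extends over all estimators. We write $\varphi_n(\eta)\simeq r_n$ if $\liminf_n\varphi_n(\eta)/r_n$ and $\limsup_n\varphi_n(\eta)/r_n$ both tend to $1$ as $\eta\downarrow0$.

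Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mathbb R)$, and let $Fg(\xi)=\int e^{-i\xi t}g(t)\,dt$. Fix a real $s>r+1/2$. The Sobolev space $H^s$ consists of the real $g\in L_2$ with

$$\|g\|_s^2=\frac1{2\pi}\int|\xi|^{2s}|Fg(\xi)|^2\,d\xi<\infty.$$

Its norm is $(\|g\|^2+\|g\|_s^2)^{1/2}$, and $\langle\cdot,\cdot\rangle_s$ is the bilinear form belonging to $\|\cdot\|_s$.

Fix $L>0$ and a density $f_0\in H^s$ that satisfies (1) and $f_0(x)>0$. Let $\mathcal U(\eta)$ be the set of densities $f\in H^s$ that satisfy (1), $\|f-f_0\|_s\le L$ and $\|f-f_0\|_\infty\le\eta$. Put

$$b_n=\Big(\frac{f_0(x)}{nL^2}\Big)^{1/(2s)},\qquad \delta_n^2=\frac{f_0(x)}{nb_n}=L^2b_n^{2s-1},\qquad v_s=\frac1{2s\sin(\pi/(2s))}.$$

Let $p(\xi)=1+\sum_{j\in J}\gamma_j(i\xi)^j$ minimise $\int p^2(\xi)(1+|\xi|^{2s})^{-1}d\xi$ over real $\gamma_j$ that vanish for odd $j$. Define the kernel $K$ by

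$$FK(\xi)=\frac{p(\xi)}{1+|\xi|^{2s}}. \tag{5}$$

**Theorem 1.** *Let $A$ be arbitrary, let $s$, $f_0$, $K$ and $\gamma$ be as above, and let $\kappa$ be given by (2).*

*(a) If $b=cn^{-1/(2s)}$ with $c>0$, then under $f_0$,*

$$(nb)^{1/2}\big(\hat f_{K,\gamma}(x)-f_0(x)\big)\Rightarrow N\Big(0,\ \kappa\Big(1-\frac1{2s}\Big)v_sf_0(x)\Big).$$

*(b) If $b=b_n$, then*

$$\lim_{\eta\downarrow0}\limsup_n\ \delta_n^{-2}\sup_{f\in\mathcal U(\eta)}E_f\big(\hat f_{K,\gamma}(x)-f(x)\big)^2\le\kappa v_s.$$

*(c) There is a constant $C_s\in[0.8v_s,v_s]$, depending only on $s$, such that*

$$R_n(\mathcal U(\eta))\simeq\kappa\,C_s\,\delta_n^2 .$$

The unconstrained problem is the case $A=0$, where $\kappa=1$. Hence $\kappa$ is the exact ratio of the constrained to the unconstrained risk. Each factor in (2) is less than one, because $2j+1<2s$.

**Example 1.** (Modes and inflection points.) The constraint $f'(x)=0$ gives $\kappa=1$, so it improves no estimator in the sense of (c). An inflection point and a saddle point both give

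$$\kappa=\frac{\sin^2(\pi/s)}{\sin^2(3\pi/(2s))}.$$

This is $3/4$ for $s=3$ and $2-\sqrt2$ for $s=4$, and it tends to $4/9$ as $s\to\infty$. The relation $f''(x)=f'(x)$ is worth as much as knowing $f''(x)$. The relation $f'''(x)=f''(x)$ is worth nothing. □

Now let $J$ be any set of positive integers, and consider the constraints

$$f^{(j)}(x)=a_j,\qquad j\in J. \tag{6}$$

Fix $\rho>0$, and set $I=(x-\rho,x+\rho)$ and $\mathbb D=\{z\in\mathbb C:|z-x|<\rho\}$. Let $\mathcal A$ be the set of densities that satisfy (6) and whose restriction to $I$ has a bounded analytic extension to $\mathbb D$. Nothing is assumed outside $I$. Write $\|\cdot\|_{\mathbb D}$ for the supremum norm of the extension, and put $\mathcal V(\eta)=\{f\in\mathcal A:\|f-f_0\|_{\mathbb D}\le\eta\}$ for $f_0\in\mathcal A$.

For $K\in L_2(-1,1)$, extended by zero, the estimator (4) with the fixed bandwidth $\rho$ takes the form

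$$\hat f_K(x)=\frac1{n\rho}\sum_{i=1}^nK\Big(\frac{X_i-x}\rho\Big)-\sum_{j\in J}\frac{a_j\rho^j}{j!}\int t^jK(t)\,dt. \tag{7}$$

For $g(t)=c_0+\sum_{\lambda\in\Lambda}c_\lambda t^\lambda$ with square-summable coefficients, define

$$Q_n(g)=\int_0^1g^2+\frac1n\sum_{\lambda\in\Lambda}c_\lambda^2 .$$

Let $g_n$ be the unique minimiser of $Q_n$ subject to $c_0=1$, and set

$$V_n=1/Q_n(g_n),\qquad K_n=\tfrac12V_ng_n\mathbf 1_{(-1,1)} .$$

**Proposition 2.** *For every $\Lambda$,*

$$\frac16\le\liminf_n\frac{V_n}{\Pi(\log n)}\le\limsup_n\frac{V_n}{\Pi(\log n)}\le e^{1/2}.$$

*If $\#(\Lambda\cap[1,y])/y\to d$ as $y\to\infty$, then $V_n\sim(\pi d)^{-2d}\,\Pi(\log n)$, with $0^0=1$.*

Let $\mathcal K$ be the set of $K\in L_2(-1,1)$ with $\int K=1$ and $\int t^jK=0$ for all positive integers $j\notin J$.

**Theorem 2.** *Let $J$ be arbitrary, and let $f_0\in\mathcal A$ satisfy $\inf_If_0>0$ and $\int_If_0<1$.*

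*(a) If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, then*

$$R_n(\mathcal V(\eta))\simeq\frac{f_0(x)V_n}{2\rho n}.$$

*The maximal risk of $\hat f_{K_n}(x)$ over $\mathcal V(\eta)$ has the same asymptotics. Under $f_0$,*

$$(n/V_n)^{1/2}\big(\hat f_{K_n}(x)-f_0(x)\big)\Rightarrow N\big(0,f_0(x)/(2\rho)\big).$$

*(b) If $\sum_{\lambda\in\Lambda}1/\lambda<\infty$, then $\mathcal K$ is not empty, and*

$$R_n(\mathcal V(\eta))\simeq\frac{\sigma^2}n,\qquad \sigma^2=\min_{K\in\mathcal K}\operatorname{Var}_{f_0}\Big[\frac1\rho K\Big(\frac{X_1-x}\rho\Big)\Big]>0 .$$

*There is an unbiased estimator $\hat f(x)$ whose maximal risk has the same asymptotics, with $n^{1/2}(\hat f(x)-f_0(x))\Rightarrow N(0,\sigma^2)$ under $f_0$.*

**Example 2.** (Finitely many known derivatives.) For finite $J$ we have $d=1/2$, and Wallis' product gives

$$R_n(\mathcal V(\eta))\simeq\frac{2f_0(x)\log n}{\pi^2\rho n}\prod_{j\in J,\ j\text{ even}}\Big(\frac j{j+1}\Big)^2 .$$

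The product is the limit of (2) as $s\to\infty$. □

**Example 3.** (Infinitely many known derivatives.) Suppose $\Lambda$ consists of the multiples of an even number $m$. This is the case if $f(x+t)$ is known to be a power series in $t^m$. Then

$$V_n\sim\frac{(\pi^{-1}\log n)^{2/m}}{\Gamma(1+1/m)^2}.$$

If $\Lambda$ consists of the doubled primes, $V_n$ has order $\log\log n$. If it consists of the even squares, part (b) applies. □

## 3 Proofs

**Proof of Lemma 1.** The rational function $B_S(z)/(z+1)$ vanishes at infinity and has simple poles at $-\lambda-1$, $\lambda\in S\cup\{0\}$. Its residues are the coefficients of $\ell_S$. This gives the first assertion. It follows that $\ell_S$ is orthogonal on $(0,1)$ to $t^\lambda$ for $\lambda\in S$. Hence $\int_0^1\ell_S^2=\Pi_S^{1/2}B_S(0)=1$.

The next lemma collects standard facts about kernel estimators.

**Lemma 2.** *(a) Let $e$ be a vector of functions in $L_2$, and let $b\to0$ and $nb\to\infty$. Let $f_0$ be a bounded density that is continuous at $x$, and let the true density $f_n$ satisfy $\|f_n-f_0\|_\infty\to0$. Then $(nb)^{-1/2}\sum_ie((X_i-x)/b)$, centred at its mean, is asymptotically normal with covariance matrix $f_0(x)\int ee^\top$. The covariance matrices converge to this limit.*

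*(b) In the setting of Proposition 1, the root mean square of $b^j(\check f^{(j)}(x)-f^{(j)}(x))$ is $O(b(nb)^{-1/2})$ for $j\in J$. For $b=cn^{-1/(2s)}$ the same holds uniformly over $\mathcal U(1)$.*

**Proof of Lemma 2.** (a) Dominated convergence gives $\int ee^\top(t)f_n(x+bt)\,dt\to f_0(x)\int ee^\top$, and also the Lindeberg condition. The term $b^{1/2}\int e_k(t)f_n(x+bt)\,dt$ is bounded by $\|e_k\|\|f_n\|$, and it is $O(b^{1/2})$ if $e_k$ has compact support. By approximation it tends to zero.

(b) The standard deviation of $b^k\tilde f^{(k)}(x)$ is $O((nb)^{-1/2})$. In the first setting its bias is $o(b^r)$ by Taylor expansion. In the second setting the bias is

$$\frac1{2\pi}\int H(b\xi)e^{i\xi x}Ff(\xi)\,d\xi,\qquad H(u)=\int P_k(t)e^{iut}\,dt-(iu)^k.$$

Since $|H(u)|\le C\min(|u|^{q+1},|u|^k)$, the Cauchy inequality bounds this by $Cb^{s-1/2}\|f\|_s$. In both settings the bias is therefore $O((nb)^{-1/2})$. The right side of (3) involves only orders $k<j$, which gives the extra factor $b$.

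**Proof of Proposition 1.** The kernel $K$ is even. By Lemma 1 it has the stated moments, and $\int K^2=\Pi(r)/2$. By Taylor expansion, the first term of (4) has mean

$$f(x)+\sum_{j\in J}\gamma_jb^jf^{(j)}(x)+o(b^r).$$

Lemma 2 now gives the limit law. Any kernel $\bar K$ on $[-1,1]$ with the stated moments satisfies $\int\bar KK=\Pi(r)/2=\int K^2$. Hence $\int\bar K^2\ge\int K^2$.

For compact $\Theta\subset\mathbb R^m$ and $w\in\mathbb R^m$, let $R^*(\Theta,w)$ be the minimax mean squared error for estimating $w^\top\theta$, $\theta\in\Theta$, from one observation $Z\sim N(\theta,I_m)$. We use the following classical facts.

- The risk $R^*(\Theta,w)$ is the supremum of the Bayes risks of finitely supported priors.
- It is attained by the posterior mean for a least favourable prior, which is a bounded continuous function of $Z$.
- $R^*(c\Theta,w)\le c^2R^*(\Theta,w)$ for $c\ge1$, as one sees by rescaling and adding noise.
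- $R^*([-T,T],1)\to1$ as $T\to\infty$.

Our lower bounds rest on a version of the Hájek–Le Cam argument.

**Lemma 3.** *Let $u_n:\mathbb R\to\mathbb R^m$ satisfy $\int u_nf_0=0$, $\sup|u_n|\to0$ and $n\int u_nu_n^\top f_0\to I_m$. Suppose that $f_0(x)u_n(x)/\varepsilon_n\to w$ for positive numbers $\varepsilon_n$. Suppose also that, for large $n$, the class $\mathcal F$ contains $f_0(1+\theta^\top u_n)$ for all $\theta\in\Theta$. Then*

$$\liminf_n\varepsilon_n^{-2}R_n(\mathcal F)\ge R^*(\Theta,w).$$

**Proof of Lemma 3.** Take a prior with finitely many atoms $\theta_k$ and weights $p_k$. Its Bayes risk, divided by $\varepsilon_n^2$, is

$$E_{f_0}\min_t\sum_kp_kL_{nk}(t-\tau_{nk})^2,$$

where $L_{nk}=\prod_i(1+\theta_k^\top u_n(X_i))$ and $\tau_{nk}\to w^\top\theta_k$. Expanding the logarithm shows that the $L_{nk}$ converge jointly in distribution to $\exp(\theta_k^\top Z-|\theta_k|^2/2)$, with $Z$ standard normal. The minimum is a nonnegative continuous function of $(L_{nk},\tau_{nk})_k$. By Fatou's lemma, the lower limit of its expectation is at least the Bayes risk in the Gaussian experiment.

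The key to Theorem 1 is the following representation. Put

$$\mathcal D=\{g\in H^s:g^{(j)}(0)=0\text{ for }j\in J\}.$$

For a grid $0=\xi_{-1}<\xi_0<\dots<\xi_m$ put $w_k=((\xi_k-\xi_{k-1})/\pi)^{1/2}$.

**Lemma 4.** *(a) The kernel (5) satisfies*

$$\langle K,g\rangle+\langle K,g\rangle_s=g(0)+\sum_{j\in J}\gamma_jg^{(j)}(0),\qquad g\in H^s, \tag{8}$$

*and $\|K\|^2=\kappa v_s(1-1/(2s))$ and $\|K\|_s^2=\kappa v_s/(2s)$.*

*(b) For every grid there are $e_0,\dots,e_m\in\mathcal D$, orthonormal in $L_2$ and orthogonal for $\langle\cdot,\cdot\rangle_s$, with $\|e_k\|_s<\xi_k^s$ and $e_k(0)=\kappa^{1/2}w_k$. For $g\in\mathcal D$, the coefficients $\theta_k=\langle e_k,g\rangle$ satisfy*

$$\sum_{k=1}^m\xi_{k-1}^{2s}\theta_k^2\le\|g\|_s^2,\qquad\Big|g(0)-\kappa^{1/2}\sum_{k=0}^mw_k\theta_k\Big|\le\xi_m^{1/2-s}\|g\|_s . \tag{9}$$

**Proof of Lemma 4.** We have $K\in H^s$ because $2r<2s-1$. Fourier inversion gives (8). The normal equations for $p$ say that $K^{(j)}(0)=0$ for even $j\in J$. For odd $j$ this holds by symmetry. So $K\in\mathcal D$, and $K$ represents the functional $g\mapsto g(0)$ on $\mathcal D$.

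We first compute $K(0)=\|K\|^2+\|K\|_s^2$. It is the squared distance of $1$ from the span of the $\xi^j$, $j\in J$ even, for the weight $\pi^{-1}(1+\xi^{2s})^{-1}$ on $(0,\infty)$. Put $t_j=\pi(2j+1)/(4s)\in(0,\pi/2)$. The Gram matrix has entries

$$\frac1\pi\int_0^\infty\frac{\xi^{j+k}}{1+\xi^{2s}}\,d\xi=\frac1{2s\sin(t_j+t_k)}=\frac1{2s\cos t_j\cos t_k(\tan t_j+\tan t_k)}.$$

The squared distance is a ratio of two Gram determinants. Cauchy's determinant formula gives

$$K(0)=\frac1{2s\sin2t_0}\prod_{j\in J,\ j\text{ even}}\Big(\frac{\tan t_j-\tan t_0}{\tan t_j+\tan t_0}\Big)^2=\kappa v_s.$$

The space $\mathcal D$ is closed in $H^s$ and dense in $L_2$. Hence there is a self-adjoint operator $D\ge0$ on $L_2$ such that $D^{1/2}$ has domain $\mathcal D$ and $\|D^{1/2}g\|=\|g\|_s$. Let $\nu$ be the spectral measure of $K$ with respect to $D$. By (8),

$$g(0)=\langle(1+D)^{1/2}K,(1+D)^{1/2}g\rangle,\qquad g\in\mathcal D.$$

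For $u>0$ it follows that

$$\sup_{g\in\mathcal D}\frac{g(0)^2}{\|g\|^2+u\|g\|_s^2}=\int\frac{(1+y)^2}{1+uy}\,\nu(dy).$$

For $u=1$ the left side is $K(0)$. Since $\mathcal D$ is invariant under dilations, for general $u$ it equals

$$u^{-1/(2s)}\kappa v_s=\frac\kappa\pi\int_0^\infty\frac{d\xi}{1+u\xi^{2s}}.$$

A measure is determined by its Stieltjes transform. Hence $(1+y)^2\nu(dy)$ is the image of $(\kappa/\pi)\,d\xi$ under $\xi\mapsto\xi^{2s}$.

By the spectral theorem, the cyclic subspace generated by $K$ can now be identified isometrically with $L_2(0,\infty)$. Under this identification $D$ becomes multiplication by $\xi^{2s}$, and $K$ becomes $(\kappa/\pi)^{1/2}(1+\xi^{2s})^{-1}$. Thus

$$\|K\|^2=\frac\kappa\pi\int_0^\infty(1+\xi^{2s})^{-2}d\xi=\kappa v_s\Big(1-\frac1{2s}\Big),$$

which completes (a).

The cyclic subspace reduces $D$. If the projection of $g\in\mathcal D$ onto it corresponds to $G\in L_2(0,\infty)$, then

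$$\int_0^\infty\xi^{2s}G^2\le\|g\|_s^2,\qquad g(0)=(\kappa/\pi)^{1/2}\int_0^\infty G.$$

Let $e_k$ correspond to the indicator of $(\xi_{k-1},\xi_k]$, normalised in $L_2$. The properties of the $e_k$ are immediate. Both bounds in (9) follow from the Cauchy inequality, applied on the cells of the grid and on $(\xi_m,\infty)$.

**Proof of Theorem 1.** We begin with an observation. The Fourier transform of $b^{1/2-s}f_0(x+b\,\cdot)$, multiplied by $|\xi|^s$, has the form $b^{-1/2}\varphi(\xi/b)$ for a fixed $\varphi\in L_2$. This tends weakly to zero as $b\to0$. Therefore

$$\Phi\big(b^{1/2-s}f_0(x+b\,\cdot)\big)\to0 \tag{10}$$

for every linear functional $\Phi$ on $H^s$ that is bounded by a multiple of $\|\cdot\|_s$.

*Parts (a) and (b).* By Lemma 2(b) we may replace $\check f^{(j)}(x)$ in (4) by $f^{(j)}(x)$. By (8), the bias is then $-\langle K,f(x+b\,\cdot)\rangle_s$. By (10) this is $o(b^{s-1/2})$ for $f=f_0$. For $f\in\mathcal U(\eta)$ its absolute value is at most $\|K\|_sLb^{s-1/2}+o(b^{s-1/2})$. Lemmas 2(a) and 4(a) now give both assertions.

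*The constant.* For a grid let $w=(w_1,\dots,w_m)^\top$ and

$$\Theta=\Big\{\theta\in\mathbb R^m:\sum_{k=1}^m\xi_k^{2s}\theta_k^2\le1\Big\}.$$

Define $C_s$ as the supremum of $R^*(\Theta,w)$ over all grids. It depends only on $s$. The minimax risk among affine estimators is $\sum_{k=1}^mw_k^2/(1+\xi_k^{2s})$, and the supremum of these Riemann sums is $v_s$. For a linear functional on a compact convex set in Gaussian noise, the affine minimax mean squared error is at most $1.25$ times the minimax mean squared error (Donoho, 1994). Hence $0.8v_s\le C_s\le v_s$.

From now on let $b=b_n$. For $j\in J$ fix $\psi_j\in C_c^\infty$ with $\int\psi_j=0$ and $\psi_j^{(l)}(0)=\mathbf 1(l=j)$ for $l=0,\dots,r$.

*Lower bound in (c).* Fix a grid. The functions in $C_c^\infty$ with integral zero are dense in $H^s$. For $k=1,\dots,m$ choose such functions $e_{nk}\to e_k$ in $H^s$, with supports growing so slowly that they lie in $[-b^{-1/2},b^{-1/2}]$ for large $n$. The derivatives of $e_{nk}$ of orders $0,\dots,r$ then converge uniformly. Since $e_k\in\mathcal D$, we can add $o(1)$ multiples of the $\psi_j$ to achieve

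$$e_{nk}^{(j)}(0)=\sum_{1\le l<j,\ l\notin J}\alpha_{jl}b^{j-l}e_{nk}^{(l)}(0),\qquad j\in J.$$

Put $e_n=(e_{n1},\dots,e_{nm})^\top$. The functions $f_0+\delta_n\theta^\top e_n((\cdot-x)/b)$ satisfy (3) and integrate to one. For large $n$ they are nonnegative, and $\|\theta^\top e_n\|_s\le1$ for all $\theta\in\Theta$ by Lemma 4(b). So they belong to $\mathcal U(\eta)$.

Apply Lemma 3 with $\varepsilon_n=\delta_n$ and $u_n=\delta_ne_n((\cdot-x)/b)/f_0$, taken as zero where the numerator vanishes. We have

$$n\int u_nu_n^\top f_0=\int e_ne_n^\top(t)\frac{f_0(x)}{f_0(x+bt)}\,dt\to I_m,\qquad e_n(0)\to\kappa^{1/2}w.$$

Hence $\liminf_n\delta_n^{-2}R_n(\mathcal U(\eta))\ge\kappa R^*(\Theta,w)$. The supremum over grids is $\kappa C_s$.

*Upper bound in (c).* Fix $\epsilon\in(0,1)$ and take the grid $\xi_k=\epsilon(1+\epsilon)^k$, $k=0,\dots,m$, with $\xi_m\ge1/\epsilon$.

We first extend (9) to all of $H^s$. Put $\psi_{jR}=R^j\psi_j(\cdot/R)$. Its derivatives at $0$ of orders $0,\dots,r$ agree with those of $\psi_j$, and

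$$\|\psi_{jR}\|_s=R^{j+1/2-s}\|\psi_j\|_s\to0\qquad\text{as }R\to\infty.$$

The differences $\psi_{jR}-\psi_{jR'}$ lie in $\mathcal D$ and vanish at $0$. For such functions, (9) bounds each of $\theta_0,\dots,\theta_m$ by a multiple of the seminorm. Hence the limits $\gamma_{kj}=\lim_{R\to\infty}\langle e_k,\psi_{jR}\rangle$ exist.

For $g\in H^s$, apply (9) to $g-\sum_{j\in J}g^{(j)}(0)\psi_{jR}\in\mathcal D$ and let $R\to\infty$. We find that (9) holds for every $g\in H^s$ with

$$\theta_k=\theta_k(g)=\langle e_k,g\rangle-\sum_{j\in J}\gamma_{kj}g^{(j)}(0).$$

Let $\Psi$ be a bounded continuous minimax estimator of $w^\top\theta$ on $(1+\epsilon)^s\Theta$. Its maximal risk is at most $(1+\epsilon)^{2s}C_s$. With $\gamma_k=(\gamma_{kj})_{j\in J}$, define

$$Z_k=\delta_n^{-1}\hat f_{e_k,\gamma_k}(x),\qquad T=\kappa^{1/2}\delta_n\big(w_0Z_0+\Psi(Z_1,\dots,Z_m)\big).$$

It suffices to bound the risk of $T$ along arbitrary sequences $f_n\in\mathcal U(\eta_n)$ with $\eta_n\to0$. Put $g=f_n(x+b\,\cdot)/\delta_n$. By Lemma 2, the vector $(Z_k-\theta_k(g))_{k=0}^m$ is asymptotically standard normal, and its second moments converge.

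The function $g$ is the sum of $f_0(x+b\,\cdot)/\delta_n$ and a function of seminorm at most $1$. By (9) and (10), all limit points of $(\theta_1(g),\dots,\theta_m(g))$ lie in $(1+\epsilon)^s\Theta$, and

$$\Big|g(0)-\kappa^{1/2}\sum_{k=0}^mw_k\theta_k(g)\Big|\le\epsilon^{s-1/2}+o(1).$$

Passing to subsequences and using Minkowski's inequality, we obtain

$$\limsup_n\delta_n^{-1}\big(E_{f_n}(T-f_n(x))^2\big)^{1/2}\le\kappa^{1/2}\big((\epsilon/\pi)^{1/2}+(1+\epsilon)^sC_s^{1/2}\big)+\epsilon^{s-1/2}.$$

Now let $\epsilon\downarrow0$.

In the remaining proofs we use Hilbert's inequality in the form $\int_{-1}^1(\sum_jc_jt^j)^2dt\le2\pi\sum_jc_j^2$. It shows that power series with square-summable coefficients converge in $L_2(-1,1)$. This gives the existence of $g_n$ and the convergence of the series in (7), and it justifies termwise integration. Write $c_n=(c_{n\lambda})_{\lambda\in\Lambda}$ for the coefficients of $g_n$ and $|c_n|$ for their $\ell_2$ norm.

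**Proof of Proposition 2.** Put $N=\frac12\log n$. For finite $S\subset\Lambda$ and $0<h\le1$ we claim that

$$\Big(1+\frac9n\sum_{\lambda\in S}B_{S\setminus\{\lambda\}}(\lambda)^{-2}\Big)^{-1}\le\frac{V_n}{\Pi_S}\le\frac1h+n\sum_{\lambda\in\Lambda\setminus S}\frac{h^{2\lambda}B_S(\lambda)^2}{(\lambda+1)^2}. \tag{11}$$

The left inequality follows from $Q_n(g_n)\le Q_n(\Pi_S^{-1/2}\ell_S)$. For the right one, let $k(t)=h^{-1}\ell_S(t/h)\mathbf 1_{(0,h)}(t)$. By Lemma 1, $\int k^2=1/h$ and $\int t^zk=h^zB_S(z)/(z+1)$. Now apply the Cauchy inequality to

$$\Pi_S^{-1/2}=\int k=\int kg_n-\sum_{\lambda\in\Lambda}c_{n\lambda}\int t^\lambda k .$$

*General $\Lambda$.* Take $S=\Lambda\cap[1,2N]$ and $h=e^{-1/2}$. Since $|B_S|\le1$ on $[0,\infty)$, (11) gives $V_n\le(e^{1/2}+o(1))\Pi(\log n)$.

Next take $S=\Lambda\cap[1,m]$ with $m=\lfloor N/3\rfloor$. For $\lambda\in S$, extending the product to all integers in $[1,m]$ other than $\lambda$ gives

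$$|B_{S\setminus\{\lambda\}}(\lambda)|^{-1}\le\frac{(m+\lambda+1)!}{(\lambda+1)!\,\lambda!\,(m-\lambda)!}\le3^{2m+1}.$$

Since $m3^{4m}/n\to0$, we get $V_n\ge(1+o(1))\Pi(N/3)$. The elements of $\Lambda$ are even, so $\Pi(2N)\le(6+o(1))\Pi(N/3)$. This proves the first assertion.

*An equilibrium measure.* Let $\phi(u)=1$ for $0\le u\le1$ and $\phi(u)=(2/\pi)\arcsin(1/u)$ for $u>1$. For $1<T\le\infty$ and $z>0$ put

$$U_T(z)=\int_0^T\log\Big|\frac{z+u}{z-u}\Big|\phi(u)\,du .$$

We use the identities

$$\phi(u)=\frac2\pi\int_0^{\pi/2}\mathbf 1(u\le1/\sin\vartheta)\,d\vartheta,\qquad\int_0^a\log\Big|\frac{z+u}{z-u}\Big|du=\int_0^z\log\Big|\frac{a^2}{v^2}-1\Big|dv,$$

and the logarithmic potential of the arcsine law,

$$\frac2\pi\int_0^{\pi/2}\log|y-\sin^2\vartheta|\,d\vartheta=-\log4+2\operatorname{arcosh}\big(\max(y,1)^{1/2}\big),\qquad y\ge0 .$$

Together they give $U_\infty(z)=2\int_0^{\min(z,1)}\operatorname{arcosh}(1/v)\,dv$, which equals $\pi$ for $z\ge1$. Since $\phi(u)\le1/u$,

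$$0\le U_\infty(z)-U_T(z)\le\int_0^{z/T}\log\Big|\frac{1+v}{1-v}\Big|\frac{dv}v\le\frac{C_0z}T$$

for an absolute constant $C_0$. Thus

$$U_T(z)\le\pi\quad(z>0),\qquad U_T(z)\ge\pi-C_0z/T\quad(z\ge1). \tag{12}$$

We also note that $\int_1^\infty\phi(u)\,du/u=\log2$.

*Discretisation.* Let $\Lambda$ have density $d$. Then $\Pi(cy)/\Pi(y)\to c^{2d}$ for every $c>0$. Fix $\beta>0$ and $1<T<\infty$, and put $y=\beta N$. Let $S$ consist of those $\lambda\in\Lambda\cap[1,Ty]$ at which the integer part of $\sum_{\mu\in\Lambda,\,\mu\le\lambda}\phi(\mu/y)$ increases.

Then $S$ contains $\Lambda\cap[1,y]$. The measure with mass $1/y$ at each point of $S/y$ converges weakly to $d\,\phi(u)\,du$ on $[0,T]$. Consequently

$$\frac{\Pi_S}{\Pi(\log n)}\to\Big(\frac\beta2\Big)^{2d}\exp\Big(2d\int_1^T\phi(u)\frac{du}u\Big), \tag{13}$$

and the right side tends to $\beta^{2d}$ as $T\to\infty$. Moreover, for each fixed $R$, uniformly in integers $1\le\lambda\le Ry$,

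$$-\frac1y\log|B_{S\setminus\{\lambda\}}(\lambda)|=d\,U_T(\lambda/y)+o(1). \tag{14}$$

To see this, write the left side as

$$\frac1y\sum_{\mu\in S\setminus\{\lambda\}}\Big(\log\frac{\mu+\lambda+1}y-\log\frac{|\mu-\lambda|}y\Big),$$

and replace $\log v$ by $\log\max(v,\tau)$. The points are distinct integers, so the expression changes by at most $3y^{-1}\sum_{1\le k\le\tau y}\log(\tau y/k)\le3\tau$. The corresponding integral changes by $O(\tau)$. The truncated integrands are bounded and equicontinuous, so for them the weak convergence is uniform in $\lambda$. Letting $\tau\downarrow0$ gives (14).

*The limit.* Suppose $\pi d\beta<1$. By (12) and (14), the sum on the left of (11) is at most $\exp(2\pi d\beta N+o(N))=o(n)$. Hence $V_n\ge(1+o(1))\Pi_S$.

Suppose $\pi d\beta>1$, and take $h=\exp(-C_0d/T)$. Every $\lambda\in\Lambda\setminus S$ exceeds $y$. We claim that $h^\lambda|B_S(\lambda)|\le e^{-N}$ for all these $\lambda$ when $n$ is large. For $\lambda>Ry$ with $R$ large enough, this holds because $h^\lambda\le e^{-N}$. For $\lambda\le Ry$, (12) and (14) give the bound $\exp(-\pi d\beta N+o(N))$. So (11) yields $V_n\le(1/h+o(1))\Pi_S$.

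For $d>0$ we now use (13), let $T\to\infty$, and let $\beta$ tend to $1/(\pi d)$ from either side. For $d=0$, the lower bound and (13) give $\liminf V_n/\Pi(\log n)\ge1$. The matching upper bound follows from (11) with $S=\Lambda\cap[1,\beta N]$ and $h=e^{-1/\beta}$, on letting $\beta\to\infty$.

The last lemma shows that the bias of $\hat f_{K_n}(x)$ is negligible, and that $K_n$ concentrates at zero although the bandwidth is fixed.

**Lemma 5.** *We have $V_n|c_n|^2=o(n)$, and hence $V_n\int_0^1g_n^2\to1$. If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, then $V_n\int_\tau^1g_n^2\to0$ for every $\tau\in(0,1)$.*

**Proof of Lemma 5.** The normal equations for $g_n$ are

$$\int_0^1t^\lambda g_n=-\frac{c_{n\lambda}}n\quad(\lambda\in\Lambda),\qquad\int_0^1g_n=\frac1{V_n}, \tag{15}$$

the second being a consequence of the first. For $0<h<1$ the dilation $g_n(h\,\cdot)$ competes in the minimisation, and $Q_n(g_n(h\,\cdot))\le Q_n(g_n)/h$. By Pythagoras' theorem,

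$$V_nQ_n\big(g_n(h\,\cdot)-g_n\big)\le h^{-1}-1. \tag{16}$$

With $h=e^{-1/m}$ this gives

$$\frac{V_n}n\sum_{\lambda>m}c_{n\lambda}^2\le\frac{e^{1/m}-1}{(1-e^{-1})^2},$$

which is small for large $m$, uniformly in $n$.

By Proposition 2, $V_n=O(\log n)$. So the functions $(V_n/n)^{1/2}g_n$ have Taylor coefficients bounded in $\ell_2$, and form a normal family on the unit disc. They tend to zero in $L_2(0,1)$. Every limit function therefore vanishes identically, and each Taylor coefficient tends to zero. This proves the first assertion.

Put $k_n=V_n^{1/2}g_n$. It has norm at most $1$ in $L_2(0,1)$, and $|\int_0^1t^\lambda k_n|\le n^{-1/2}$ for $\lambda\in\Lambda$ by (15). By Müntz's theorem, the $t^\lambda$ span a dense subspace of $L_2(0,1)$ when $\sum1/\lambda=\infty$. Hence $k_n\to0$ weakly. The averages

$$\bar k_n(t)=\frac1{1-h}\int_h^1k_n(ut)\,du$$

are therefore uniformly bounded on $[\tau,1]$ and tend to zero pointwise there. By (16) and Minkowski's inequality, $\int_0^1(\bar k_n-k_n)^2\le h^{-1}-1$. Thus $\limsup_n\int_\tau^1k_n^2\le h^{-1}-1$, and we let $h\uparrow1$.

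**Proof of Theorem 2.** By an affine change of variables we may take $x=0$ and $\rho=1$. Let $M=\|f_0\|_{\mathbb D}+1$ and $f\in\mathcal V(1)$. The Taylor coefficients $f_j$ of $f$ satisfy $\sum f_j^2\le M^2$, and $|f(t)-f(0)|\le2M|t|$ on $I$ by Schwarz's lemma. For $K\in L_2(I)$,

$$E_f\hat f_K(0)=f(0)\int K+\sum_{j\ge1,\ j\notin J}f_j\int t^jK. \tag{17}$$

For a bounded real analytic function $g$ on $I$, define

$$u_g=\frac g{f_0}\ \text{ on }I,\qquad u_g=-\frac{\int_Ig}{1-\int_If_0}\ \text{ off }I.$$

Then $u_g$ is bounded, $\int u_gf_0=0$, and

$$\int u_g^2f_0=\int_I\frac{g^2}{f_0}+\frac{(\int_Ig)^2}{1-\int_If_0}. \tag{18}$$

Suppose $g$ extends analytically to $\mathbb D$ and $g^{(j)}(0)=0$ for $j\in J$. Then $f_0(1+\theta u_g)\in\mathcal V(\eta)$ whenever $|\theta|\,\|g\|_{\mathbb D}$ is small enough.

*Part (a).* By (15) and (17), the bias of $\hat f_{K_n}(0)$ is $-(V_n/n)\sum_\lambda f_\lambda c_{n\lambda}$. By Lemma 5 its square is at most $M^2V_n^2|c_n|^2/n^2=o(V_n/n)$.

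Lemma 5 also shows that the measures $V_ng_n^2(t)\,dt$ on $I$ converge weakly to the point mass $2$ at zero. By the Cauchy inequality this implies $V_n^{1/2}\int_I|g_n|\to0$. Therefore, uniformly in $f\in\mathcal V(1)$,

$$\int K_n^2f=\tfrac12V_n(f(0)+o(1)),\qquad\Big(\int K_nf\Big)^2=o(V_n).$$

The risk is thus $V_n(f(0)+o(1))/(2n)$, uniformly. This gives the upper bound.

For $|t|\le1/2$ we have $K_n^2(t)\le CV_n^2(1+|c_n|^2)=o(nV_n)$. Also $\int_{|t|>1/2}K_n^2=o(V_n)$. The Lindeberg condition follows, and with it the limit law.

For the lower bound fix $0<h<1$, and put

$$g=g_n(h\,\cdot),\qquad\varepsilon_n^2=\frac{hf_0(0)V_n}{2n},\qquad u_n=\varepsilon_nu_g.$$

By Lemma 5,

$$\varepsilon_n\|g\|_{\mathbb D}\le\varepsilon_n\big(1+(1-h^2)^{-1/2}|c_n|\big)\to0.$$

By (18) and the weak convergence above, $\int u_g^2f_0\sim2/(hf_0(0)V_n)$. Hence $n\int u_n^2f_0\to1$. Since $g(0)=1$, Lemma 3 applies with $w=1$ and $\Theta=[-T,T]$. Let $T\to\infty$ and then $h\uparrow1$.

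*Part (b).* The kernels $\frac12\Pi_S^{1/2}\ell_S\mathbf 1_I$ with $S=\Lambda\cap[1,m]$ have squared norm $\Pi(m)/2$, which is now bounded. Any weak limit point as $m\to\infty$ lies in $\mathcal K$.

Let $\mathcal H$ be the space of functions in $L_2(f_0)$ that have mean zero and are constant off $I$. Let $\mathcal G$ be the linear span of the $t^j$ with $j\ge0$ and $j\notin J$. The map $K\mapsto K-\int Kf_0$ is a bijection from $L_2(I)$ onto $\mathcal H$. It sends $\mathcal K$ onto the closed affine set

$$\Big\{v\in\mathcal H:\int vu_gf_0=g(0)\text{ for all }g\in\mathcal G\Big\}.$$

The shortest element of this set lies in the closed span of the $u_g$. So the minimum defining $\sigma^2$ is attained at some $K_*$, and

$$\sigma^2=\sup_{g\in\mathcal G\setminus\{0\}}\frac{g(0)^2}{\int u_g^2f_0}>0,\qquad\operatorname{Var}_{f_0}(K-K_*)=\operatorname{Var}_{f_0}K-\sigma^2\quad(K\in\mathcal K). \tag{19}$$

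Here $\operatorname{Var}_fK$ stands for $\operatorname{Var}_fK(X_1)$. The lower bound follows from (19) and Lemma 3, with $u_n=u_g/(n\int u_g^2f_0)^{1/2}$, $\varepsilon_n=n^{-1/2}$ and $\Theta=[-T,T]$, $T\to\infty$.

For the upper bound take a dense sequence $K^1,K^2,\dots$ in $\mathcal K$. Let $\hat v_l$ be the empirical variance of $K^l$ based on the first $m=\lfloor n^{1/2}\rfloor$ observations. Since $f\le M$ on $I$, the variable $K^l(X_1)^2$ is uniformly integrable over $f\in\mathcal V(1)$. Hence, if $l_n\to\infty$ slowly enough,

$$\sup_{f\in\mathcal V(1)}E_f\max_{l\le l_n}|\hat v_l-\operatorname{Var}_fK^l|\to0.$$

Let $\hat l$ minimise $\hat v_l$ over $l\le l_n$. Let $\hat f(0)$ be the estimator (7) with kernel $K^{\hat l}$, computed from the other $n-m$ observations. By (17) it is unbiased given the first $m$ observations. So for every fixed $l$, uniformly in $f\in\mathcal V(\eta)$,

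$$(n-m)E_f\big(\hat f(0)-f(0)\big)^2=E_f\operatorname{Var}_fK^{\hat l}\le\operatorname{Var}_{f_0}K^l+O(\eta)+o(1).$$

Let $n\to\infty$, then $\eta\downarrow0$, and take the infimum over $l$. This gives the upper bound $\sigma^2$.

For $f=f_0$, the same inequality and (19) show that $E_{f_0}\operatorname{Var}_{f_0}(K^{\hat l}-K_*)\to0$. Therefore

$$\hat f(0)-f_0(0)=\frac1{n-m}\sum_{i>m}\Big(K_*(X_i)-\int K_*f_0\Big)+o_p(n^{-1/2}),$$

and the central limit theorem completes the proof.

## References

[1] Belitser, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* **4**, 519–543.

[2] Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

[3] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer-Verlag, New York.

[4] Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25**, 2607–2625.

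[5] Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* **5**, 1–31.

[6] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

[7] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

[8] Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20**, 944–970.

[9] Golubev, Y. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5**, 357–368.

[10] Grabovsky, Y. and Hovsepyan, N. (2019). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325.

[11] Ibragimov, I. A. and Khas'minskii, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29**, 18–32.

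[12] Lunev, A. A. and Oridoroga, L. L. (2009). Exact constants in generalized inequalities for intermediate derivatives. *Math. Notes* **85**, 703–711.

[13] Müller, U. U. and Wefelmeyer, W. (2014). Estimating a density under pointwise constraints on the derivatives. *Math. Methods Statist.* **23**, 201–209.

[14] Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187**, 1213–1228.

[15] Taikov, L. V. (1968). Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Math. Notes* **4**, 631–634.

[16] Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.
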